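# Stability and Overfitting of the Stochastic Average Gradient Method on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic average gradient method (SAG) minimizes the training loss of smooth convex problems with a constant step size. We study whether it also minimizes the population loss, and show that the answer changes at step sizes of order $1/n$, where $n$ is the sample size. Below this scale, SAG is as stable as stochastic gradient descent and attains the optimal excess risk $O(n^{-1/2})$. Above it, no choice of the number of iterations gives worst-case risk smaller than order $1/\log^2 n$. At the standard step size, SAG can stop at a point with zero training loss and population loss $\Omega(\sqrt n/\log n)$, although a predictor of unit norm has zero loss on every example. We also show that optimally tuned SAG needs $\Theta(\varepsilon^{-3})$ gradient evaluations to reach excess risk $\varepsilon$, compared with $\Theta(\varepsilon^{-2})$ for stochastic gradient descent.

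## 1 Introduction

SAG [16] stores the most recent gradient of every training example and moves along the average of the stored gradients. For convex losses it has training error $O(n/T)$ after $T$ iterations, with a step size that does not depend on $n$.

A small training error does not imply a small population loss. Without strong convexity, even a smooth problem can have empirical minimizers that generalize poorly [5, 17], so the outcome depends on the path of the algorithm. For stochastic gradient descent (SGD), the path is controlled by algorithmic stability: replacing one example changes it only slightly [6]. Stability has recently been established for the unbiased variance-reduced methods SVRG and SAGA [8]. SAG uses a biased gradient estimate, and we know of no such result for it, positive or negative.

We settle the question for constant step sizes, up to a constant factor in the threshold. The deciding feature is that SAG averages over time. A gradient moves the iterate very little when it is computed, but it keeps acting for about $n$ further steps. A short run of identical gradients therefore acts like one very large gradient step whose effect is delayed. Such steps can amplify a tiny dependence on the sample until it determines the output.

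**Related Work.** Stability implies generalization in expectation [3]. Hardt, Recht and Singer [6] proved that SGD is stable on smooth convex losses. Lei, Wang and Yuan [8] treat SVRG [7] and SAGA [4], and in [9] they treat SGD with momentum. Attia and Koren [2] showed that Nesterov's method can be exponentially unstable. Their result is relevant because stale gradients behave like momentum [12], although instability alone does not give a lower bound on risk.

Convergence analyses of SAG, including [16, 19], concern the training objective. The closest to our positive result is by Morin and Giselsson [14], whose analysis of SAG on cocoercive operators uses step sizes of order $1/n$. Lemma 1 below is an inequality of that kind. We prove it with a shifted iterate, as in perturbed iterate analysis [11].

Overfitting is known for gradient descent and multi-pass SGD [1, 10, 15, 18], on losses that are nonsmooth or whose smoothness constant grows with the problem size. We borrow two ideas from this literature. One is to penalize nearly orthogonal directions [5]. The other is to record the sample in the iterate and decode it with a maximum of affine functions [10, 15]. With bounded smoothness, the decoder produces only a polynomially small displacement. Our new ingredient is a convex construction in which the gradient table amplifies that displacement.

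**Contribution.** (i) We prove stability and optimal excess risk for step sizes at most $1/(2n)$. (ii) For every step size between $C/n$ and $1$, we construct a smooth problem in dimension $O(n\log n)$ on which SAG overfits. (iii) We prove a lower bound for short runs, which determines the gradient complexity of learning with SAG.

**Organization.** §2 defines the learning problem. §3 describes the method and states the results. The appendices contain the remaining proofs.

**Notation.** Norms are Euclidean, $\log$ is the natural logarithm, $[n]=\{1,\dots,n\}$, and $(a)_+=\max\{a,0\}$. The letters $c,C,C'$ denote positive universal constants.

## 2 Problem Formulation

**Stochastic Convex Optimization.** A sample $S=(z_1,\dots,z_n)$, with $n\ge3$, is drawn independently from a distribution $\mathcal D$. The population and training losses are
$$F(w)=\mathbb E_{z\sim\mathcal D}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i).$$
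We normalize the problem as follows.

**A1.** Every $f(\cdot;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$, and its gradient is $1$-Lipschitz.

**A2.** $F$ has a minimizer $w^\star$ with $\|w^\star\|\le1$.

The *excess risk* of an output $w$ is $\mathbb EF(w)-F(w^\star)$. Its *worst-case risk* is the supremum of the excess risk over all problems satisfying A1 and A2, in all dimensions.

**Algorithmic Stability.** Let $w$ and $w'$ be the outputs of an algorithm on two samples that differ in one example, with the same internal randomness. If $\mathbb E\|w-w'\|\le\epsilon$ for all such pairs, then under A1 we have [3, 6]
$$\mathbb E[F(w)-F_S(w)]\le\epsilon. \tag{1}$$

## 3 Stochastic Average Gradient Method

We study SAG with the zero initialization analyzed in [16], where the step size is $\gamma=1/16$.

> **Algorithm 1 (SAG).** Set $w_0=0$ and $y_1=\dots=y_n=0$. For $t=0,1,\dots$:
>
> 1. Draw $i_t$ uniformly from $[n]$, independently of the past.
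> 2. Write $y_{i_t}\leftarrow\nabla f(w_t;z_{i_t})$.
> 3. Set $w_{t+1}=w_t-\frac\gamma n\sum_i y_i$.

We call $(y_i)$ the *table*. The averaged iterate is $\bar w_T=\frac1T\sum_{t=1}^Tw_t$.

The distance between two runs need not decrease in a step, because their tables differ as well. We therefore track both differences. For a vector $\delta$ and vectors $p_1,\dots,p_n$ with mean $\bar p$, define
$$V(\delta,p)=\|\delta-\gamma(n-1)\bar p\|^2+\gamma^2(n-1)\sum_{i=1}^n\|p_i\|^2 .$$
Then $\sqrt V$ is a norm, $V(\delta,0)=\|\delta\|^2$, and $\|\delta\|^2\le2V(\delta,p)$.

**Lemma 1.** *Let $\gamma\le1/(2n)$, and let $q_1,\dots,q_n$ satisfy $\langle\delta,q_i\rangle\ge\|q_i\|^2$. Obtain $p^+$ from $p$ by replacing $p_i$ with $q_i$ for one uniformly random $i$, and set $\delta^+=\delta-\gamma\bar p^+$. Then*
$$\mathbb EV(\delta^+,p^+)\le V(\delta,p)-\gamma\langle\delta,\bar q\rangle .$$

**Proof.** Put $\zeta=\delta-\gamma(n-1)\bar p$, $P=\frac1n\sum_i\|p_i\|^2$ and $Q=\frac1n\sum_i\|q_i\|^2$. The update gives $\zeta^+=\zeta-\gamma(q_i-p_i+\bar p)$. Hence
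$$\mathbb E\|\zeta^+\|^2=\|\zeta\|^2-2\gamma\langle\delta,\bar q\rangle+\gamma^2\big[2(n-1)\langle\bar p,\bar q\rangle+\|\bar q\|^2+\operatorname{Var}(q_i-p_i)\big].$$
The bracket is at most
$$(n-1)\|\bar p\|^2+n\|\bar q\|^2+2\operatorname{Var}(p_i)+2\operatorname{Var}(q_i)\le(n-1)P+nQ,$$
since $n\ge3$. The second term of $V$ changes by $\gamma^2(n-1)(Q-P)$ in expectation. The total change is thus at most $-2\gamma\langle\delta,\bar q\rangle+\gamma^2(2n-1)Q$. Finally, $Q\le\langle\delta,\bar q\rangle$ and $\gamma(2n-1)\le1$. **Q.E.D.**

### 3.1 Generalization Analysis

For small step sizes, SAG has the same stability bound as SGD, up to a constant.

**Theorem 1.** *Assume A1 and A2, and let $\gamma\le1/(2n)$. Two runs with the same indices, on samples that differ in one example, satisfy $\mathbb E\|w_t-w_t'\|\le3\gamma t/n$ for all $t$. Moreover,*
$$\mathbb EF(\bar w_T)-F(w^\star)\le\frac{10}{\gamma T}+\frac{19\gamma T}{n}.$$

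Taking $\gamma T\asymp\sqrt n$ gives excess risk $O(n^{-1/2})$. Our main result shows that the restriction on $\gamma$ is necessary up to a constant factor.

**Theorem 2.** *Let $C/n\le\gamma\le1$ and $\rho=\sqrt{\gamma n}/\log n$. There is a problem in dimension $O(n\log n)$ that satisfies A1 and A2, has $f\ge0$ and $f(w^\star;z)=0$ for all $z$, and has the following property. For every sample $S$, with probability at least $0.9$ over the indices, SAG stops moving within $C'n\log n$ steps, at a point $\hat w$ with*
$$F_S(\hat w)=0,\qquad F(\hat w)\ge c\min\{\rho,\rho^2\}.$$
*On the same event, $F(\bar w_T)\ge c\min\{\rho,\rho^2\}$ for all $T\ge2C'n\log n$.*

For $\gamma=1/16$, the population loss is $\Omega(\sqrt n/\log n)$, while the initial point has loss at most $1/2$. For a direct comparison with SGD, take $\gamma=n^{-1/2}$ and $T=\lceil2C'n\log n\rceil$. Averaged SGD then has worst-case risk $O(\log n/\sqrt n)$, by [6] and its usual optimization bound. SAG has worst-case risk $\Omega(n^{1/4}/\log n)$.

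The next result covers shorter runs.

**Theorem 3.** *For all $\gamma\le1$ and $T\ge1$, both $w_T$ and $\bar w_T$ have worst-case risk at least*
$$c\max\big\{\min\{1,n/T\},\ n^{-1/2}\big\}.$$

**Corollary 1.**

*(a) If $C/n\le\gamma\le1$, both outputs have worst-case risk at least $c/\log^2n$ for every $T$. Thus risk $\varepsilon$ requires $n\ge\exp(\Omega(\varepsilon^{-1/2}))$.*

*(b) Over all choices of $n$, of $\gamma\le1$ and of the two outputs, the least $T$ giving worst-case risk $\varepsilon$ is $\Theta(\varepsilon^{-3})$ as $\varepsilon\to0$.*

**Proof.** For (a), use Theorem 2 when $T\ge2C'n\log n$ and Theorem 3 otherwise. For (b), Theorem 3 forces $n=\Omega(\varepsilon^{-2})$ and $T=\Omega(n/\varepsilon)$. Theorem 1 attains these orders with $\gamma=1/(2n)$. **Q.E.D.**

**Proof Sketch.** The loss in Theorem 2 is a smoothed maximum of affine functions. One coordinate serves as a clock and determines which of them are in use. The first gradients remain in the table long enough to throw the clock to a distance of order $\sqrt{\gamma n}$. There the iterate records the set $Z$ of observed examples, at a polynomially small scale.

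The clock then returns through $O(\log n)$ short windows. In window $k$, block $k-1$ of the iterate selects a direction $u_Z$, and gradients that push block $k$ along $u_Z$ enter the table. The window closes before they can change the selection. They then keep acting and produce a signal twice as large as the one needed to select them. The last block ends far out along $u_Z$. Every example outside $Z$ penalizes this direction, and no example in $Z$ does.

**Remark.** The construction also shows instability directly. Samples with different sets $Z$ lead to directions with inner product at most $3/4$. Replacing one example can therefore move $\hat w$ by $\Omega(\rho)$.

**Conclusion.** On general smooth convex losses, SAG has polynomial sample complexity only at step sizes of order $1/n$ or less. The hard problems depend on $n$ and $\gamma$, and in Theorem 3 also on $T$. The constant $C$ is large and has not been optimized, so the exact threshold between $1/(2n)$ and $C/n$ remains open. The results concern Algorithm 1 with $T$ chosen in advance. They do not cover added strongly convex regularization or stopping rules based on validation data.

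## Appendix A: Proof of Theorem 1

By A1, gradients are cocoercive:
$$\langle w-w',\nabla f(w;z)-\nabla f(w';z)\rangle\ge\|\nabla f(w;z)-\nabla f(w';z)\|^2.$$
This verifies the hypothesis of Lemma 1 in both applications below.

**Stability.** Suppose the samples differ at index $1$. Let $\delta=w_t-w_t'$. For $i\ne1$, let $p_i=y_i-y_i'$ and $q_i=\nabla f(w_t;z_i)-\nabla f(w_t';z_i)$. Set $p_1=q_1=0$.

A step of the two runs is the update of Lemma 1, followed by a shift of $\delta$ by $-\frac\gamma n(y_1-y_1')$. The shift has norm at most $2\gamma/n$. Let $\nu_t=(\mathbb EV)^{1/2}$ at time $t$. Lemma 1 and Minkowski's inequality give $\nu_{t+1}\le\nu_t+2\gamma/n$. Since $\nu_0=0$, we obtain $\mathbb E\|\delta\|\le\sqrt2\,\nu_t\le3\gamma t/n$.

**Excess Risk.** Condition on $S$, and now take
$$\delta_t=w_t-w^\star,\qquad p_i=y_i-\nabla f(w^\star;z_i),\qquad q_i=\nabla f(w_t;z_i)-\nabla f(w^\star;z_i).$$
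A step is the update of Lemma 1, followed by a shift of norm $\epsilon=\gamma\|\nabla F_S(w^\star)\|$. Therefore
$$\nu_{t+1}^2\le(\nu_t+\epsilon)^2-\gamma\,\mathbb E\langle\delta_t,\bar q_t\rangle,\qquad\nu_0^2\le(3/2)^2+1/4=5/2.$$
It follows that $\nu_t\le\nu_0+t\epsilon$. Summing over $t$ gives $\gamma\sum_{t=0}^T\mathbb E\langle\delta_t,\bar q_t\rangle\le B^2$, where $B=\nu_0+2T\epsilon$.

By convexity, $F_S(w_t)-F_S(w^\star)\le\langle\delta_t,\bar q_t\rangle+(\epsilon/\gamma)\|\delta_t\|$. Hence
$$\mathbb E[F_S(\bar w_T)\mid S]-F_S(w^\star)\le\frac{B^2}{\gamma T}+\frac{\sqrt2\,\epsilon B}{\gamma}\le\frac{2B^2}{\gamma T}\le\frac{10}{\gamma T}+16\gamma T\|\nabla F_S(w^\star)\|^2 .$$
Since $\nabla F(w^\star)=0$, we have $\mathbb E\|\nabla F_S(w^\star)\|^2\le1/n$. Taking expectations and applying (1) to $\bar w_T$ completes the proof. **Q.E.D.**

## Appendix B: Proof of Theorem 2

We use Lemmas 2–4, which are stated and proved in §B.1.

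**Notation.** Set
$$W=2^{11},\quad\tau=\lceil2n\log n\rceil,\quad K=\lceil5\log_2n\rceil,\quad M=\Big\lfloor\frac n{8W}\Big\rfloor,\quad m=\Big\lceil\sqrt{n/\gamma}\Big\rceil,$$
$$\Lambda=\frac{\gamma m}{128},\qquad b=\frac{\Lambda}{8\gamma\tau}=\frac m{1024\tau},\qquad a_0=\frac b{n^2},\qquad\theta=\frac{\gamma a_0}{3n}.$$
For $1\le k\le K$, set
$$a_k=\frac{2^{k-K}b}{W},\qquad\beta_k=\frac{\gamma a_kM^2}{n}.$$
We have $n\ge\gamma n\ge C$. By taking $C$ large, we may assume that $n$ is large and that
$$1024m\le n,\qquad\Lambda\ge16,\qquad\gamma M^2\ge n,\qquad(K+1)WM\le\tau .$$
In particular, $a_k\le\beta_k$ and $\gamma M\ge8W$.

The distribution $\mathcal D$ is uniform on $[2n]$, and $Z$ is the set of values in $S$. The parameter is $w=(s,x,r_1,\dots,r_K)$, where $s\in\mathbb R$, $x\in\mathbb R^{2n}$ and $r_k\in\mathbb R^{24n+1}$. The unit vectors $u_A$ and $\xi_A$, for $A\subseteq[2n]$, come from Lemma 4.

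The *clock reading* is
$$\sigma=\frac{\Lambda-s}{\gamma b},\qquad\text{equivalently}\qquad s=\Lambda\Big(1-\frac{\sigma}{8\tau}\Big).$$
With $e_k=3\tau+kWM$, define intervals of readings
$$I_k=[e_k,\ e_k+3M],\qquad J_k=[e_k-2M,\ e_k+4M].$$
The intervals $J_1,\dots,J_K$ are disjoint and lie in $(3\tau,4\tau-M)$.

**The Loss.** Let $\varphi(s)$ be the convex piecewise affine function specified as follows.

- It equals $(1-s)/2$ for $s\le1$ and $0$ for $1\le s\le\Lambda/2$. The point $s=\Lambda/2$ has reading $4\tau$.
- Its slope is $b$ immediately to the right of $\Lambda/2$.
- As $s$ increases further, the slope jumps by $4a_k$ at both endpoints of each $I_k$, and by $b/2$ at reading $3\tau$.

Since $8\sum_{k\ge1}a_k\le b/2$, all positive slopes lie in $[b,2b]$. Let $\lambda_0$ be the affine piece of $\varphi$ on $\sigma\le3\tau$, and let $\lambda_k$ be its piece on $I_k$.

Define $g(w;z)$ as the maximum of four families of affine functions:

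- the *plain pieces*, which are all the pieces of $\varphi$ except $\lambda_0$;
- the *recording piece* $\lambda_0(s)-a_0x_z$;
- the *relay pieces* $\lambda_k(s)+a_kc_{k,A}(w)$, for $k\in[K]$ and $A\subseteq[2n]$;
- the *test pieces* $\langle\xi_A,r_K\rangle$, for $A\not\ni z$.

The relay scores are
$$c_{1,A}(w)=\sum_{j\in A}(x_j-\theta)-\langle u_A,r_1\rangle,\qquad c_{k,A}(w)=\langle u_A,r_{k-1}-r_k\rangle\quad(k\ge2).$$

Let $f(\cdot;z)$ be the Moreau envelope of $g(\cdot;z)$. Every piece has gradient norm at most $1$, so A1 holds by Lemma 2. We have $g\ge0$, and $g(w^\star;z)=0$ at $w^\star=(1,0,\dots,0)$. Thus $f\ge0$, $f(w^\star;z)=0$, and A2 holds.

The slope jumps give the following property.

> **(G)** If the reading is at distance $\Delta$ from $I_k$, some plain piece exceeds $\lambda_k$ by $4a_k\gamma b\Delta$.

A tilde denotes the proximal point at the current step. A piece is *active* if it attains the maximum there.

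We analyze an auxiliary run. Before time $t_a=\lfloor n/8\rfloor+\tau$, it uses only the plain and recording pieces. Afterwards it uses all pieces except the tests. We check along the way that the omitted pieces satisfy Lemma 2(b), so this run coincides with SAG on $f$.

**Step 1: Launching the Clock.** For $t<t_a$, all $r_k$ vanish, $x$ is nonnegative and supported on $Z$, and
$$\textstyle\sum_j\tilde x_j\le\gamma a_0t+a_0\le3\gamma a_0\tau. \tag{2}$$
The $s$-component of a written gradient lies in $[-1/2,2b]$. It equals $-1/2$ if $s_t\le1/2$, and it can be negative only if $s_t<1$.

For $t<m$ we have $s_t\le\gamma t^2/(2n)\le1/2$. The first $m$ steps therefore all write $-1/2$. By Lemma 3(a), we may assume that half of these entries survive through step $\lfloor n/8\rfloor$. Since $2bn\le m/8$,
$$s_{t+1}-s_t\ge\frac{\gamma m}{8n}\qquad\text{for }m\le t<\lfloor n/8\rfloor .$$
Thus $s_t$ increases up to time $\lfloor n/8\rfloor$, with $s_{9m}\ge1$ and $s_{\lfloor n/8\rfloor}\ge\Lambda$. The reading increases by at most $2$ in any step, so
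$$\sigma_t\le2\tau\qquad\text{for }\lfloor n/8\rfloor\le t\le t_a. \tag{3}$$

In particular, negative entries are written only during the first $9m$ steps. An entry stays in the table for $n$ steps in expectation. By Markov's inequality, with probability at least $0.95$ the lifetimes of the first $9m$ entries sum to at most $180mn$. We assume this event too. It gives $s_{t_a}\le90\gamma m$, and hence
$$\sigma_{t_a}\ge-92160\,\tau. \tag{4}$$

**Step 2: Recording the Sample.** For $\lfloor n/8\rfloor\le t<t_a$, (3) gives $\tilde\sigma\le2\tau+2/\gamma\le2\tau+M$. At such a reading, $\lambda_0$ exceeds every plain piece by at least $\gamma b^2\tau/4$. By (2), this is larger than $a_0\tilde x_z$. The recording piece is therefore the only active piece.

By Lemma 3(b), we may assume that every index is drawn during these $\tau$ steps. At time $t_a$, every table entry is then the gradient of a recording piece, and
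$$x_j\ge\gamma a_0/n=3\theta\qquad(j\in Z).$$

We now check the pieces omitted before $t_a$. The tests equal $0$, and the relays with $k\ge2$ equal plain pieces. The relays with $k=1$ are at most $\lambda_1$ while $\tilde x=0$.

If $\tilde x\ne0$, the recording piece has been active at this or an earlier step, which required a reading of at most $3\tau$. By Step 1 the reading is still at most $3\tau$, so $\tilde\sigma$ is at distance at least $M$ from $I_1$. By (2), $c_{1,A}(\tilde w)\le\gamma b$. Property (G) puts these relays below a plain piece.

**Step 3: The Return of the Clock.** Let $t_b$ be the first time after $t_a$ with $\sigma_t\ge4\tau$. As long as $t\ge t_a$ and the reading has not exceeded $7\tau$, we have $s_t\ge\Lambda/8\ge2$. The piece $(1-s)/2$ is then inactive, and
$$0\le\sigma_{t+1}-\sigma_t\le2,\qquad\sigma_t\le\tilde\sigma\le\sigma_t+M. \tag{5}$$
The zero piece can be active only if $\tilde\sigma\ge4\tau$. Until the reading reaches $4\tau-M$, all entries therefore have $s$-component at least $b$, and the reading gains at least $1$ per step. In each of the next $2M\le n/2$ steps, it gains at least $1/2$.

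Together with (4), this yields
$$t_b+\tau\le10^5\tau,\qquad\sigma_t\le7\tau\quad\text{for }t_a\le t\le t_b+\tau. \tag{6}$$

Let $T_k$ be the first time after $t_a$ with $\sigma_t\ge e_k$. By Lemma 3, we may assume the following events.

- For each $k$, at least half of the entries written in steps $T_k,\dots,T_k+M-1$ survive through step $T_k+\lfloor n/8\rfloor$.
- Every index is drawn in steps $t_b,\dots,t_b+\tau-1$.

Since $m\ge\sqrt n$, the total failure probability of all assumed events is at most
$$0.05+(e/4)^{m/2}+K(e/4)^{M/2}+2/n\le0.1 .$$
The rest of the proof is deterministic.

**Step 4: Amplification.** Call step $t$ *regular* if every active relay $(k,A)$ has $A=Z$ and $\sigma_t\in J_k$. We show by induction that all steps $t_a\le t\le t_b+\tau$ are regular. Suppose this holds before step $t$.

Each table entry is a convex combination of gradients of pieces. Let $\omega_k(t')$ be the total weight of relay $(k,Z)$ in the table used at step $t'$, and put
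$$P_k=\frac{\gamma a_k}{n}\sum_{t'<t}\omega_k(t'),\qquad P_{K+1}=0 .$$
Each $P_k$ is nondecreasing in time. Regularity gives
$$r_k=(P_k-P_{k+1})u_Z,\qquad x_j=\begin{cases}X_j-P_1,&j\in Z,\\0,&j\notin Z,\end{cases} \tag{7}$$
where $X_j\ge3\theta$ is the contribution of the recording pieces, and $\sum_jX_j\le\gamma a_0t$.

Step $t'$ advances the reading by at least $\omega_k(t')/n$. Also, $\omega_k$ vanishes until the reading enters $J_k$. Therefore
$$P_k\le\gamma a_k(\sigma_t-e_k+2M)_+ . \tag{8}$$
Whichever pieces are active at step $t$, we have $\|\tilde r_k-r_k\|\le2a_k$. For $k\ge2$ it follows that
$$\big\|\tilde r_{k-1}-\tilde r_k-(P_{k-1}-2P_k+P_{k+1})u_Z\big\|\le3a_k. \tag{9}$$

*(i) The first relay selects $Z$.* By (6), (8) and $a_1\le b/n^5$,
$$P_1+P_2+2a_1\le14\gamma a_1\tau\le\theta/4.$$
Hence $\|\tilde r_1\|\le\theta/4$. Moreover, $\tilde x_j\ge2\theta$ for $j\in Z$, and $\tilde x_j\le0$ for $j\notin Z$. The sum $\sum_{j\in A}(\tilde x_j-\theta)$ is thus maximized by $A=Z$, with value and margin at least $\theta$. This proves, for $k=1$, that
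$$c_{k,Z}(\tilde w)>0\qquad\text{and}\qquad c_{k,Z}(\tilde w)>c_{k,A}(\tilde w)\quad(A\ne Z). \tag{10}$$
Since $\tilde x_z\ge0$, the recording piece is at most $\varphi(\tilde s)$.

*(ii) Relay $k$ is inactive outside $J_k$.* Suppose $\tilde\sigma$ is at distance $\Delta\ge M$ from $I_k$. Then $\sigma_t\le e_k+3M+\Delta$. For $k\ge2$, (8) and (9) give
$$c_{k,A}(\tilde w)\le P_{k-1}+2P_k+P_{k+1}+3a_k\le\gamma a_k\Delta\Big(\frac{W+6}2+12+2+1\Big)\le\gamma b\Delta .$$
For $k=1$, (6) gives $c_{1,A}(\tilde w)\le\gamma a_0t+a_0+\theta\le\gamma b\Delta$.

By (G), the relay lies strictly below a plain piece. An active relay must therefore have $\Delta<M$, and then $\sigma_t\in J_k$ by (5).

*(iii) Each completed window leaves a large signal.* Suppose $\sigma_t\ge e_{k+1}-2M$. By (5), the earlier steps $T_k,\dots,T_k+M-1$ had $\tilde\sigma\in I_k$. At those steps, (10) held by (i) or by (iv) below. Relay $(k,Z)$ then exceeded $\lambda_k=\varphi$, so it was the only active piece. Each of these $M$ entries gives it weight $1$.

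At least $M/2$ of the entries survive for the next $WM/4$ steps. At the end of that period, the reading is at most
$$e_k+2+2M+WM/2<e_{k+1}-2M.$$
The period has therefore ended before time $t$, and
$$P_k\ge\frac{\gamma a_k}{n}\cdot\frac M2\cdot\frac{WM}4=\frac{W\beta_k}8. \tag{11}$$

*(iv) The later relays select $Z$.* Suppose $\sigma_t\in J_k$ with $k\ge2$. At most $6M$ earlier steps of the return had their reading in $J_k$. Hence
$$P_k\le\frac{\gamma a_k}{n}(6M)^2=36\beta_k,\qquad P_{k+1}=0.$$
By (11), $P_{k-1}\ge W\beta_{k-1}/8=128\beta_k$. The coefficient of $u_Z$ in (9) is thus at least $56\beta_k$, and the error is at most $3\beta_k$. Since $\langle u_A,u_Z\rangle\le3/4$ for $A\ne Z$,
$$c_{k,Z}(\tilde w)\ge53\beta_k,\qquad c_{k,Z}(\tilde w)-c_{k,A}(\tilde w)\ge14\beta_k-6\beta_k>0 .$$
This is (10). Together with (i) and (ii), it shows that step $t$ is regular and completes the induction.

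At every regular step, $r_K$ and $\tilde r_K$ are nonnegative multiples of $u_Z$. For $z\in Z$, every test piece has $A\ne Z$ and is therefore nonpositive. By Lemma 2(b), the auxiliary run is the true run.

**Step 5: Training and Population Losses.** For $t_b\le t\le t_b+\tau$, the reading lies in $[4\tau,7\tau]$, so $\varphi(s_t)=0$. The estimates in (i) and (ii) also hold at $w_t$ in place of $\tilde w$. They show that $g(w_t;z)=0$ for all $z\in Z$. All training losses and their gradients vanish at these iterates.

The table is therefore zero at time $t_b+\tau$. From then on, SAG stays at $\hat w=w_{t_b+\tau}$, and $F_S(\hat w)=0$. By (11), the last block of $\hat w$ is $P_Ku_Z$, where
$$P_K\ge\frac{W\beta_K}8=\frac{\Lambda M^2}{64\tau n}\ge c\rho .$$

A fresh example $z$ lies outside $Z$ with probability at least $1/2$. For such $z$ we have $g(w;z)\ge(\langle\xi_Z,r_K\rangle)_+$. Where $\langle\xi_Z,r_K\rangle=p\ge0$, the envelope of the right-hand side is at least $\frac12\min\{p,p^2\}$. At $\hat w$ we have $p=P_K/\sqrt{10}$, which proves the bound on $F(\hat w)$.

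The last block of every iterate is a nonnegative multiple of $u_Z$. For $T\ge2\cdot10^5\tau$, at least half of the iterates equal $\hat w$. The same argument thus applies to $\bar w_T$ with $p\ge P_K/(2\sqrt{10})$. **Q.E.D.**

### B.1 Three Useful Lemmas

**Lemma 2.** *Let $g$ be a maximum of finitely many affine pieces with gradient norms at most $1$. Let $f(w)=\min_v\{g(v)+\frac12\|v-w\|^2\}$ be its Moreau envelope, and let the proximal point $\tilde w$ be the minimizer.*

*(a) The function $f$ is convex and $1$-Lipschitz, its gradient is $1$-Lipschitz, and $\inf g\le f\le g$. Moreover, $\nabla f(w)=w-\tilde w$ is a convex combination of the gradients of the pieces attaining the maximum at $\tilde w$.*

*(b) Adding pieces whose values at $\tilde w$ are at most $g(\tilde w)$ changes neither $f(w)$ nor $\nabla f(w)$.*

**Proof.** Part (a) consists of the standard properties of the envelope [13], including $\nabla f(w)\in\partial g(\tilde w)$. In (b), the function being minimized does not decrease anywhere and is unchanged at $\tilde w$. Its minimizer and minimum are therefore unchanged. **Q.E.D.**

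**Lemma 3.** *Let $t_*$ be a random time such that $\{t_*=t\}$ is determined by $i_0,\dots,i_{t-1}$. Condition on $t_*<\infty$ and on the indices drawn before $t_*$.*

*(a) For a positive integer $\mu\le n/8$, with probability at least $1-(e/4)^{\mu/2}$, at least half of the entries written in steps $t_*,\dots,t_*+\mu-1$ survive through step $t_*+\lfloor n/8\rfloor$.*

*(b) With probability at least $1-1/n$, every index is drawn in steps $t_*,\dots,t_*+\tau-1$.*

**Proof.** In (a), at most $n/8$ steps can overwrite one of these entries, and each does so with conditional probability at most $\mu/n$. The number overwritten is dominated by a binomial variable of mean at most $\mu/8$. Chernoff's bound gives the claim. Part (b) follows from $n(1-1/n)^\tau\le1/n$. **Q.E.D.**

**Lemma 4.** *There are unit vectors $u_A,\xi_A\in\mathbb R^{24n+1}$, indexed by $A\subseteq[2n]$, such that for $A\ne B$,*
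$$\langle u_A,u_B\rangle\le3/4,\qquad\langle\xi_A,u_B\rangle\le0,\qquad\langle\xi_A,u_A\rangle=1/\sqrt{10}.$$

**Proof.** Draw $4^n$ independent uniform sign vectors in $\mathbb R^{24n}$ and normalize them to unit vectors $v_A$. By Hoeffding's inequality, some pair has inner product above $1/2$ with probability at most $16^ne^{-3n}<1$. Fix an outcome with no such pair. Take $u_A=(v_A,1)/\sqrt2$ and $\xi_A=(2v_A,-1)/\sqrt5$. **Q.E.D.**

## Appendix C: Proof of Theorem 3

All problems here are one-dimensional Moreau envelopes satisfying A1 and A2. Put $N=\min\{T,n\}$, and let $m$ and $C$ be as in Appendix B. In the first two cases, the loss does not depend on $z$.

**Slow Movement.** Suppose $\gamma<C/n$ or $T<1024m$. Take the envelope of $\eta(1-s)_+$, where
$$\eta=\tfrac14\min\{1,\ n/(\gamma TN)\}.$$
The table has at most $N$ nonzero entries, so $s_t\le\gamma\eta TN/n\le1/4$ for $t\le T$. Both outputs have excess risk at least $3\eta/4-\eta^2/2\ge\eta/2$.

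If $\gamma<C/n$, this is at least $c\min\{1,n/T\}$. If $T<1024m$, then $\gamma TN/n\le2^{22}$, and the bound is a positive constant.

**Overshooting.** Suppose $\gamma\ge C/n$ and $T\ge1024m$. Take the envelope of
$$\max\{(1-s)/2,\ \eta(s-1)\},\qquad\eta=\frac m{256T}.$$
As in Step 1 of Appendix B, the first $m$ steps write $-1/2$. With probability at least $1/2$, half of these entries survive through step $\lfloor n/8\rfloor$. By any time $t\ge T/2$, they have moved the iterate to the right by at least
$$\frac{\gamma m}{4n}\big(\min\{t,\lfloor n/8\rfloor\}-m\big)\ge D,\qquad\text{where }D=\frac{\gamma mN}{64n}\ge16 .$$
Up to time $T$, the positive entries move it to the left by at most $\gamma\eta TN/n=D/4$. Both outputs are therefore at least $D/4$. Their loss is at least
$$\eta(D/4-1)-\eta^2/2\ge\eta D/8\ge2^{-17}N/T,$$
while the minimum loss is $0$.

**The Statistical Term.** This is the usual two-point argument. Take the envelope of $|s-z|/2$, where $z\in\{-1,1\}$ and $\Pr(z=1)=1/2\pm c/\sqrt n$. The population loss has a minimizer in $[-1,1]$ and slope $\mp c/\sqrt n$ on $[-1/2,1/2]$. An output that is zero or has the wrong sign has excess risk at least $c/(2\sqrt n)$.

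For small $c$, Pinsker's inequality shows that the two sample distributions are within total variation distance $1/2$. Under one of them, any algorithm gives such an output with probability at least $1/4$. **Q.E.D.**
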